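# Learning High-dimensional Simplices from Inside and Outside: Sharp Limits in Noisy Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy uniform samples from an unknown simplex in $\mathbb R^K$ are needed to produce a simplex that lies *entirely inside* it and fills a $1-\varepsilon$ fraction of its volume, with probability $1-\delta$. When the signal-to-noise ratio exceeds a constant and $\delta\ge e^{-\sqrt K}$, the answer is
$$\Theta\left(\frac{K^{5/2}\sqrt{\log(K/\delta)}}{\varepsilon}+\frac{K^4\log(K/\delta)}{\mathrm{SNR}\cdot\varepsilon^2}\right).$$
The same rate holds for estimates that must contain the true simplex. If the estimate may be an arbitrary set, both logarithms disappear and nothing else changes. Containment is therefore polynomially more expensive than learning in total variation, and the minimum-volume estimator typically lacks it. The upper bounds use exponential tilting and need no knowledge of the noise variance. The sharp lower bound rotates a facet about the samples closest to it.

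**Keywords:** Sample Complexity, High-dimensional Simplices, One-sided Learning, Confidence Sets, Gaussian Noise

## 1 Introduction

In unmixing problems from remote sensing and computational biology, each observation is a noisy convex combination of $K+1$ unknown sources. The possible mixtures form a simplex $\mathcal S\subset\mathbb R^K$. An estimate of $\mathcal S$ is usually judged by the total variation (TV) distance between the two uniform distributions.

This criterion certifies nothing about any particular point. An estimate contained in $\mathcal S$ certifies that all of its points, including its vertices, are feasible mixtures. An estimate containing $\mathcal S$ certifies that every point outside it is infeasible.

Contained estimates appear in a side remark of Saberi et al. (2025). Their noiseless TV lower bound is $\Omega(K/\varepsilon)$, and they argue that it improves to $\Omega(K^2/\varepsilon)$ for estimators whose output lies inside $\mathcal S$. They also suggest that the maximum likelihood estimator (MLE), which is the smallest simplex enclosing the data, may be of this kind. The MLE needs only $\widetilde{\mathcal O}(K^2/\varepsilon)$ samples (Najafi et al., 2021), so containment would then be essentially free. We ask what it actually costs.

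We use the same model. The observations are
$$y_k=x_k+z_k,\qquad k=1,\dots,n,\tag{1}$$
where the $x_k$ are uniform on $\mathcal S$, the $z_k$ are $\mathcal N(0,\sigma^2I)$, all are independent, and $\sigma\ge0$ is unknown.

**Our Results**: Put $L=\log(K/\delta)$. We prove the following rates. The exact parameter range is given in Corollary 12.

| Required output | Number of samples |
|---|---|
| A simplex inside $\mathcal S$, or containing $\mathcal S$ | $\Theta\big(K^{5/2}\sqrt L/\varepsilon+K^4L/(\mathrm{SNR}\,\varepsilon^2)\big)$ |
| Any set inside $\mathcal S$, or containing $\mathcal S$ | $\Theta\big(K^{5/2}/\varepsilon+K^4/(\mathrm{SNR}\,\varepsilon^2)\big)$ |
| No containment (Remark 8, for comparison) | $\mathcal O\big(K^2/\varepsilon+K^3/(\mathrm{SNR}\,\varepsilon^2)\big)$ |

In particular, noise is free for the first task exactly when $\mathrm{SNR}\gtrsim K^{3/2}\sqrt L/\varepsilon$. We also show that, at its usual sample size, the MLE lies inside $\mathcal S$ with probability only $\widetilde{\mathcal O}(K^{-1/2})$.

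### 1.1 Related Work

Earlier work falls into two groups: (i) simplex learning without containment, and (ii) one-sided guarantees in other settings.

Anderson et al. (2013) learn a noiseless simplex in polynomial time using third moments. Najafi et al. (2021, Theorem 1) prove that the MLE has TV error at most $\varepsilon$ with probability $1-\delta$ once
$$n\ge C\big(K^2\log(K/\varepsilon)+\log(1/\delta)\big)/\varepsilon.\tag{2}$$
Saberi et al. (2023, 2025) study model (1), and Li et al. (2026) analyze a scalable minimum-volume method. The $\Omega(K^2/\varepsilon)$ remark is the only bound for contained simplices that we know of.

Without noise, the convex hull of the data always lies in $\mathcal S$, but it needs exponentially many samples to capture a constant fraction of the volume (Frieze et al., 2020). Brunel et al. (2021) estimate general convex supports under Gaussian noise, at logarithmic rates. In classification, the analogue of our requirement is reliable or perfect selective prediction (Rivest and Sloan, 1988; El-Yaniv and Wiener, 2010). For half-spaces, upper bounds in that setting lose the square root of the dimension through the disagreement coefficient (Balcan and Long, 2013). Our upper bound for arbitrary sets uses the same geometric effect.

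Our iteration is related to FastICA (Hyvärinen, 1999), to reweighting methods for ICA (Goyal et al., 2014), and to margin-based localization (Balcan and Long, 2013). We also use minimum-distance estimation (Devroye and Lugosi, 2001), medians of means (Lugosi and Mendelson, 2019), and the idea of trading transport against divergence under Gaussian noise (Feldman et al., 2018).

Section 2 defines the problem and outlines the method. Section 3 gives the estimator, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries and Summary of Method

Throughout, $K\ge2$, $N=K+1$, $\delta\le1/10$ and $L=\log(K/\delta)$. We write $\mathbb P_{\mathcal S}$ for the uniform law on $\mathcal S$, $\mathrm{Cov}(\mathcal S)$ for its covariance, and $G_\sigma=\mathcal N(0,\sigma^2I)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We set
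$$\mathrm{SNR}=\sqrt{\lambda_{\min}(\mathrm{Cov}(\mathcal S))}\,/\,\sigma .$$

Fix $\kappa\ge2$. Let $\mathbb G(\nu)$ be the class of pairs $(\mathcal S,\sigma)$ such that $\mathrm{SNR}\ge1/\nu$ and $\mathrm{Cov}(\mathcal S)$ has condition number at most $\kappa$. The case $\nu=0$ is noiseless. On this class our SNR agrees with that of Saberi et al. (2025) up to constants. Positive constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $\mathcal O$, depend only on $\kappa$ unless stated otherwise.

We use two standard facts about log-concave laws.

- *Borell's lemma* (Borell, 1974). If $\xi$ is log-concave, $|\cdot|$ is a seminorm and $\mathbb P(|\xi|\le r)\ge2/3$, then $\mathbb P(|\xi|>t)\le Ce^{-ct/r}$.
- A log-concave density on $\mathbb R$ with variance one is at most $1$ (Lovász and Vempala, 2007).

### 2.1 Formal Problem Definition

**Definition 1 (One-sided learning).** A measurable set $\mathcal R$ is an *inner $\varepsilon$-approximation* of $\mathcal S$ if $\mathcal R\subseteq\mathcal S$ and $\mathrm{Vol}(\mathcal R)\ge(1-\varepsilon)\mathrm{Vol}(\mathcal S)$. It is an *outer $\varepsilon$-approximation* if $\mathcal R\supseteq\mathcal S$ and $\mathrm{Vol}(\mathcal R)\le(1+\varepsilon)\mathrm{Vol}(\mathcal S)$.

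An inner (outer) *learner* returns such a set with probability at least $1-\delta$ for every pair in $\mathbb G(\nu)$. It is *proper* if it always returns a simplex.

The learner may be randomized. It knows the bound $\nu$, but not $\sigma$. We make no claims about running time.

### 2.2 Summary of Our Method

**Error Upper Bound.** Put $\mathcal S$ in isotropic position. Without noise, each facet normal can be found to Euclidean accuracy $\rho\approx K/n$. The vertices lie at distance about $K$ from the center, so this error could move a facet by $K\rho$ at a vertex. We construct an estimator whose error is spread evenly over the vertex directions, which reduces the displacement to $\rho\sqrt{KL}$. A safety margin of this size on all facets costs a fraction $K\rho\sqrt{KL}$ of the volume.

**Error Lower Bound.** For arbitrary sets, we show that no single set is a good one-sided approximation of many nearby simplices, and then apply Fano's inequality. This argument does not give the logarithm.

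For proper learners we rotate one facet about the samples nearest to it. If fewer than a small multiple of $K$ samples are held fixed, the facet can still move at most vertices. Cutting off an estimated vertex then has a Gaussian cost in likelihood, even without noise. The failures produced at different facets are disjoint events, so their probabilities add.

## 3 One-sided Learning of Noisy Simplices

The estimator has three stages.

(*Initialization*): Find every facet normal to constant accuracy.

(*Refinement by Tilting*): Repeatedly reweight fresh samples toward each facet and correct its normal.

(*Adding a Margin*): Move the estimated facets inward or outward.

The construction is affinely equivariant, so we analyze it in coordinates where $\mathbb P_{\mathcal S}$ has mean zero and covariance $I$. There
$$\mathcal S=\{x:\langle\theta_i,x\rangle+h\ge0,\ i\le N\},\qquad h=\sqrt{(K+2)/K}.$$
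The $\theta_i$ are unit vectors with pairwise inner products $-1/K$, and the vertices are $Kh\theta_i$. The noise covariance becomes $\Sigma=\sigma^2H$, where $H$ is the matrix that equals $I$ in the data coordinates. We have $\|\Sigma\|\le\nu^2$, and $H$ has condition number at most $\kappa$. Errors at the vertices are measured by
$$\|a\|_*=\max_j|\langle\theta_j,a\rangle|.$$

### 3.1 Initialization

**Lemma 2 (Pilot simplex).** For each $\rho_0>0$ there are $\nu_0,C>0$ such that the following holds for $\nu\le\nu_0$. From $C(K+L)$ samples one can find, with probability $1-\delta/2$, a simplex $\mathcal S^0$ whose centroid $c^0$ satisfies $\|c^0\|\le\rho_0$ and with $\|\mathrm{Cov}(\mathcal S^0)-I\|\le\rho_0$. Its inward facet normals, scaled so that $w_i^\top\mathrm{Cov}(\mathcal S^0)w_i=1$, satisfy $\|w_i-\theta_i\|\le\rho_0$ after relabeling.

### 3.2 Refinement by Tilting

Let $\gamma$ be a small constant. The constants in Lemmas 3–5 and their proofs do not depend on $\gamma$. Suppose the current normals satisfy
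$$w_j=\alpha_j\theta_j+a_j,\qquad\alpha_j\in[\tfrac12,2],\qquad a_j\perp\theta_j,\qquad\|a_j\|\le\rho\qquad(j\le N).\tag{3}$$

Fix a facet $i$ and drop its index. For $X\sim\mathbb P_{\mathcal S}$, the height $T=\langle\theta,X\rangle+h$ has the law of $Nh\cdot\mathrm{Beta}(1,K)$. Hence the function
$$F(y)=\mathbb E[Te^{-yT}]\,/\,\mathbb E[e^{-yT}]$$
is known. Let $\mathbb E_\lambda$ denote expectation after reweighting the law of an observation $Y$ by $e^{-\lambda\langle w,Y\rangle}$. The next lemma shows that the tilted mean reveals the error $a$ in both norms.

**Lemma 3 (Tilted means).** Let $\lambda\ge1/\gamma$ and $\lambda(\rho+\nu)\le4\gamma$. Then
$$\mathbb E_\lambda Y=\beta\theta-\lambda h^2a+\lambda r-\lambda\Sigma w,\tag{4}$$
where $\beta=F(\lambda\alpha)-h+\mathcal O(\lambda\rho^2)$, $r\perp\theta$, $\|r\|\lesssim\gamma\|a\|$ and $\|r\|_*\lesssim\gamma\|a\|_*$. Moreover, for every vector $u$,
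$$\mathbb E_\lambda\langle u,Y\rangle^2\lesssim\|u\|^2,\qquad\mathbb E_\lambda(\langle w,Y\rangle+\alpha h)^2\lesssim\lambda^{-2},\qquad\mathbb Ee^{-\lambda(\langle w,Y\rangle+\alpha h)}\asymp\lambda^{-1}.\tag{5}$$

A round of refinement has parameters $\rho$ and $L'\ge L$, with $\rho+\nu\le\gamma^2$. Set
$$\lambda=\frac{\gamma}{\rho+\nu},\qquad\eta=\sqrt{\frac{L'}{K+L'}},\qquad m_k=\mathbb E_{k\lambda}Y\ \ (k=0,1,2),\qquad\Gamma=\mathrm{Cov}(Y).$$

**Lemma 4 (Estimating the moments).** From $C\gamma^{-2}(K+L')/(\lambda\rho^2)$ fresh samples one can construct estimates such that, with probability $1-e^{-3L'}$, the following hold for all facets:
$$\|\hat m_k-m_k\|\lesssim\gamma\lambda\rho,\qquad\max_j|\langle w_j,\hat m_k-m_k\rangle|\lesssim\gamma\lambda\rho\eta\qquad(k=0,1,2),$$
$$|\langle w,\hat m_k-m_k\rangle|\lesssim\gamma\rho\eta\qquad(k=1,2),$$
$$\|\hat\Gamma-\Gamma\|\lesssim\gamma\sqrt\lambda\,\rho,\qquad\max_j|w_j^\top(\hat\Gamma-\Gamma)w|\lesssim\gamma\sqrt\lambda\,\rho\eta.$$

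The round first estimates the scale $\alpha$ and the noise variance $s=w^\top\Sigma w$. With $\psi(x)=x\big(F(\lambda x)-F(2\lambda x)\big)/\lambda$ and $\hat q=\langle w,\hat m_1-\hat m_2\rangle/\lambda$, it sets
$$\hat\alpha=\arg\min_{x\in[1/2,2]}\big|x^2-\psi(x)-w^\top\hat\Gamma w+\hat q\big|,\qquad\hat s=\hat q-\psi(\hat\alpha),\qquad\hat\Sigma=\frac{\hat s\,H}{w^\top Hw}.$$
It then computes a new normal $w^+$ and an offset $\hat b$:
$$g=\frac{\hat m_1-\hat m_0}{\lambda}+\hat\Sigma w,\qquad w^+=\frac{w+h^{-2}(\hat\Gamma-\hat\Sigma)^{-1}g}{\hat\alpha},\qquad\hat b=\langle w,\hat m_1\rangle-\hat\alpha F(\lambda\hat\alpha)+\lambda\hat s.$$

**Lemma 5 (One round).** Let $\gamma$ be small enough, and write $w^+=\alpha^+\theta+a^+$ with $a^+\perp\theta$. On the event of Lemma 4, $\alpha^+\in[\frac12,2]$ and
$$\|a^+\|\le\rho/2,\qquad\|a^+\|_*\le\tfrac18\|a\|_*+C(\rho\eta+\rho^{3/2}),\qquad|\hat b+\alpha h|\le\rho.$$

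We now fix $\gamma$ and iterate.

**Theorem 6 (Facet estimation).** There is $\nu_0>0$ such that the following holds for $\nu\le\nu_0$ and $\rho\le c/K$. From $C(K+L)(\rho+\nu)/\rho^2$ samples one can construct affine functions that, with probability $1-\delta$, have the form
$$\hat\ell_i(x)=\alpha_i(\langle\theta_i,x\rangle+h)+\langle a_i,x\rangle+o_i,\qquad i\le N,$$
with $\alpha_i\in[\frac12,2]$, $|o_i|\le\rho$, $\|a_i\|\le\rho$ and $\|a_i\|_*\le C\rho\sqrt{L/K}$.

### 3.3 Adding a Margin

The final estimates are the sets $\{x:\hat\ell_i(x)\ge\pm\mu(x)\text{ for all }i\}$. A constant margin $\mu$ gives simplices. A margin that grows with the distance from the center gives curved sets and saves the logarithms.

**Theorem 7 (One-sided learnability).** Let $\nu\le\nu_0$, $\varepsilon\in(0,1)$ and $\delta\ge e^{-K}$. With probability $1-\delta$, one can produce an inner and an outer $\varepsilon$-approximation simultaneously:

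(i) as simplices, from $C\big(K^{5/2}\sqrt L/\varepsilon+\nu K^4L/\varepsilon^2\big)$ samples;

(ii) as general sets, the inner one convex, from $C\big(K^{5/2}/\varepsilon+\nu K^4/\varepsilon^2\big)$ samples.

If $\sigma$ is known, and in particular if there is no noise, no bound on the condition number is needed.

**Remark 8.** With margin zero and $\rho=c\varepsilon/K$, the same estimator has TV error at most $\varepsilon$ from $C(K^2/\varepsilon+\nu K^3/\varepsilon^2)$ samples. The extra powers of $K$ in both terms of Theorem 7 are therefore due to containment.

## 4 Non-asymptotic Impossibility Results

In this section $K\ge K_0$, $\varepsilon\le\varepsilon_0$ and $0\le\nu\le1$. All constants, including $K_0$ and $\varepsilon_0$, are absolute. Each statement holds for inner approximation and, separately, for outer approximation.

**Theorem 9 (Arbitrary sets).** Let $n_*=K^{5/2}/\varepsilon+\nu K^4/\varepsilon^2$. For every algorithm using $n$ samples, there is a pair in $\mathbb G(\nu)$ on which it returns an $\varepsilon$-approximation with probability at most $C(n/n_*+1/K)$.

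This answers the question of whether the MLE is a contained estimator.

**Corollary 10 (The MLE is not one-sided).** Let $\sigma=0$ and $n=\lceil CK^2\log(K/\varepsilon)/\varepsilon\rceil$. For some simplex $\mathcal S$, the MLE lies inside $\mathcal S$ with probability $\mathcal O(\log(K/\varepsilon)/\sqrt K)$. The same bound holds for containing $\mathcal S$. If ties are broken equivariantly, both bounds hold for every simplex.

Indeed, by (2) the TV error is at most $\varepsilon/2$ with probability $1-1/K$. On that event, containment makes the MLE an $\varepsilon$-approximation, so Theorem 9 applies.

Insisting on a simplex costs strictly more.

**Theorem 11 (Simplices).** For $e^{-\sqrt K}\le\delta\le1/10$, every proper learner needs
$$n\ge c\big(K^{5/2}\sqrt L/\varepsilon+\nu K^4L/\varepsilon^2\big).$$

Theorems 7, 9 and 11 together give our main result.

**Corollary 12 (Sharp sample complexity).** Let $K\ge K_0$, $\varepsilon\le\varepsilon_0$, $0\le\nu\le\nu_0$ and $e^{-\sqrt K}\le\delta\le1/10$. The sample complexity of inner learning over $\mathbb G(\nu)$, and that of outer learning, is
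$$\Theta\left(\frac{K^{5/2}\sqrt{L}}{\varepsilon}+\frac{\nu K^4L}{\varepsilon^2}\right)\ \text{ for proper learners},\qquad\Theta\left(\frac{K^{5/2}}{\varepsilon}+\frac{\nu K^4}{\varepsilon^2}\right)\ \text{ for general learners}.$$

## 5 Conclusions

Requiring an estimate to lie inside or outside the true simplex raises the noiseless dimension exponent from $2$ to $5/2$. Requiring it also to be a simplex costs a further factor $\sqrt{\log(K/\delta)}$. When noise dominates, the exponent is $4$ and the extra factor is $\log(K/\delta)$.

Our results do not cover signal-to-noise ratios below a constant, and the bounds are not shown to match for $\delta<e^{-\sqrt K}$. The initialization and the nets in Lemma 4 use exhaustive search, so efficient implementation is a separate question.

## Appendix A. Proofs for One-sided Learning of Noisy Simplices

**Proof of Theorem 6.** Apply Lemma 2 with $\rho_0=\gamma^2/2$, and take $\nu_0\le\gamma^2/2$. Let $\rho_t=2^{-t}\rho_0$, and let $t_*$ be the first index with $\rho_{t_*}\le\rho$. Run rounds $t=0,\dots,t_*$ with parameters $\rho_t$ and $L_t=L+t_*-t$.

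The failure probabilities of the rounds sum to at most $\delta/2$. By Lemma 5, condition (3) holds with $\rho_t$ at the start of round $t$. The total sample size is at most
$$C\sum_{j\ge0}2^{-j}(K+L+j)\frac{\rho+\nu}{\rho^2}\lesssim(K+L)\frac{\rho+\nu}{\rho^2}.$$

Output $\hat\ell_i(x)=\langle w_i,x\rangle-\hat b_i$, where $w_i$ is the normal entering the last round and $\hat b_i$ is computed in that round. Lemma 5 gives the bounds on $\alpha_i$, $o_i$ and $\|a_i\|$. Unrolling its second inequality gives
$$\|a_i\|_*\lesssim8^{-t_*}+\sum_{j\ge1}8^{-j}\Big(2^j\rho\sqrt{(L+j)/K}+(2^j\rho)^{3/2}\Big)\lesssim\rho^3+\rho\sqrt{L/K}+\rho^{3/2}.$$
The middle term dominates because $\rho\le c/K$. ∎

**Proof of Theorem 7.** (i) Since the vertices are $Kh\theta_j$, every $x\in2\mathcal S$ satisfies
$$|\langle a_i,x\rangle+o_i|\le2Kh\|a_i\|_*+\rho\le\mu:=C\rho\sqrt{KL}.$$
Choose $\rho$ so that $\mu=\varepsilon/(8K)$, and put $\mathcal S_\pm=\{x:\hat\ell_i(x)\ge\mp\mu\text{ for all }i\}$. Then
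$$\mathcal S\subseteq\mathcal S_+\cap2\mathcal S\subseteq(1+4\mu)\mathcal S.$$
Since $\mathcal S_+$ is convex and $1+4\mu<2$, it has no points outside $2\mathcal S$. The error bound therefore holds on $\mathcal S_+\supseteq\mathcal S_-$, and gives
$$(1-4\mu)\mathcal S\subseteq\mathcal S_-\subseteq\mathcal S\subseteq\mathcal S_+\subseteq(1+4\mu)\mathcal S.$$
Both $\mathcal S_\pm$ are bounded intersections of $K+1$ half-spaces with nonempty interior, hence simplices. The volume ratios $(1\pm4\mu)^K$ lie within $\varepsilon$ of one. Theorem 6 with $\rho\asymp\varepsilon/(K^{3/2}\sqrt L)$ gives the sample size.

(ii) Take $\rho=c\varepsilon K^{-3/2}$ and $\mu(x)=4\rho\big(1+\|\mathrm{Cov}(\mathcal S^0)^{-1/2}(x-c^0)\|\big)$. For all $x$,
$$|\langle a_i,x\rangle+o_i|\le\rho(1+\|x\|)\le\mu(x)\lesssim\rho(1+\|x\|).$$
Hence the sets $\mathcal R_\pm=\{x:\hat\ell_i(x)\ge\mp\mu(x)\text{ for all }i\}$ satisfy $\mathcal R_-\subseteq\mathcal S\subseteq\mathcal R_+$. The set $\mathcal R_-$ is convex because $\mu$ is convex.

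Let $z\in\partial\mathcal S$, so that $\|z\|\le2K$. If $0\le r\le1-C\rho(1+\|z\|)$, then $rz\in\mathcal R_-$. If $rz\in\mathcal R_+$, the constraint of the facet containing $z$ gives $r-1\le4\mu(rz)$, and so $r\le1+C\rho(1+\|z\|)$. Polar integration, with $z$ uniform on $\partial\mathcal S$, yields
$$\frac{\mathrm{Vol}(\mathcal R_-)}{\mathrm{Vol}(\mathcal S)}\ge1-CK\rho\,\mathbb E(1+\|z\|),\qquad\frac{\mathrm{Vol}(\mathcal R_+)}{\mathrm{Vol}(\mathcal S)}\le\mathbb Ee^{CK\rho(1+\|z\|)}.$$
On each facet, $z$ is log-concave with $\mathbb E\|z\|^2=K+2$. By Borell's lemma, both bounds are $1+\mathcal O(K^{3/2}\rho)$, as required.

If $\sigma$ is known, use $\hat\Sigma=\Sigma$. This removes the only use of $\kappa$, which is the bound on $D$ in the proof of Lemma 5. ∎

**Proof of Remark 8.** Let $\hat{\mathcal S}=\{x:\hat\ell_i(x)\ge0\text{ for all }i\}$. In the decomposition (6) below, $\hat\ell_i(X)<0$ forces $T\le2(|\langle a_i,V\rangle|+\rho)$, which has probability $\mathcal O(\rho)$. Conversely, if $z$ lies on facet $i$ and $rz\in\hat{\mathcal S}$, then $r\le1+4(|\langle a_i,z\rangle|+\rho)$. A union bound for $\mathcal S\setminus\hat{\mathcal S}$ and polar integration for $\hat{\mathcal S}\setminus\mathcal S$ give $\mathrm{Vol}(\hat{\mathcal S}\triangle\mathcal S)\lesssim K\rho\,\mathrm{Vol}(\mathcal S)$. ∎

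### A.1 Proof of Lemmas

**Proof of Lemma 2.** Fix a small $\zeta>0$. Let $\mathcal S^0$ be any simplex that gives every half-space a probability within $\zeta$ of its empirical frequency.

The one-dimensional marginals of $\mathbb P_{\mathcal S}$ have density at most one, so noise changes half-space probabilities by at most $\nu$. Half-spaces have VC dimension $K+1$. Thus, with $\nu\le\zeta/2$ and $C\zeta^{-2}(K+L)$ samples, $\mathcal S$ is itself a valid choice with probability $1-\delta/2$. On this event, $\mathbb P_{\mathcal S}$ and $\mathbb P_{\mathcal S^0}$ agree within $2\zeta$ on all half-spaces.

In every unit direction, both marginals then have tails $Ce^{-ct}$ by Borell's lemma. Their first three moments differ by at most
$$C\int_0^\infty(1+t^2)\min(\zeta,e^{-ct})\,dt\lesssim\sqrt\zeta.$$
This controls the centroid and the covariance. It also shows that the two skewnesses differ by $\mathcal O(\sqrt\zeta)$ in every direction.

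As in Anderson et al. (2013), third moments identify the normals. For a unit vector $u$, put $p_j=\sqrt{K/N}\langle u,\theta_j\rangle$. Then $\sum p_j=0$ and $\sum p_j^2=1$, and the Dirichlet moment formula gives
$$\mathbb E\langle u,X\rangle^3=\frac{2\sqrt{N(N+1)}}{N+2}\sum_jp_j^3.$$
The prefactor lies in $[1,2]$. Let $m=\max_jp_j\le\sqrt{K/N}$. Expanding $\sum_j(p_j-m)\big(p_j+\frac1{Nm}\big)^2\le0$ gives
$$\sum_jp_j^3\le m-\frac1{Nm},$$
with equality when $u$ is one of the $\theta_j$. The right side has derivative at least one in $m$.

A unit inward normal $u$ of $\mathcal S^0$ attains the maximal skewness under $\mathbb P_{\mathcal S^0}$. It is therefore within $\mathcal O(\sqrt\zeta)$ of the maximum under $\mathbb P_{\mathcal S}$, so $\langle u,\theta_j\rangle\ge1-C\sqrt\zeta$ for some $j$. Distinct normals of $\mathcal S^0$ have inner product at most $C\sqrt\zeta$, so they correspond to distinct $j$. Taking $\zeta$ small finishes the proof. ∎

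**Proof of Lemma 3.** Write $Y=X+Z$. Under the tilt, $X$ and $Z$ remain independent and $Z\sim\mathcal N(-\lambda\Sigma w,\Sigma)$. Decompose
$$X=(T-h)\theta+RV,\qquad R=1-T/(Nh),\tag{6}$$
where $V\perp\theta$ is uniform on the centered facet and independent of $T$. Let $\Pi$ project onto $\theta^\perp$. Since $\mathbb ER^2=K/(K+2)$, we have $\mathrm{Cov}(V)=h^2\Pi$.

The density of $T$ is at most one, and at least $c$ on $[0,1]$. So for $y\ge1$ we have $\mathbb Ee^{-yT}\asymp1/y$, and the law of $T$ reweighted by $e^{-yT}$ has second moment $\mathcal O(y^{-2})$. In particular,
$$F(y)\lesssim1/y,\qquad|F'(y)|\lesssim1/y^2.\tag{7}$$

Let $b\perp\theta$ with $\|b\|\le4\gamma$. Expanding the exponential and using Borell's lemma gives $\mathbb Ee^{\langle b,V\rangle}=1+\mathcal O(\|b\|^2)$. In the same way, the law of $V$ reweighted by $e^{\langle b,V\rangle}$ has mean $\mathcal O(\|b\|)$ and second moment matrix $h^2\Pi+\mathcal O(\|b\|)$.

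Apply this conditionally on $T$, with $b=-\lambda Ra$. The tilted law of $T$ then has density $1+\mathcal O(\lambda^2\rho^2)$ relative to its tilted law when $a=0$. Together with (7), this gives the formula for $\beta$. It also gives (5), since
$$\langle w,Y\rangle+\alpha h=\alpha T+R\langle a,V\rangle+\langle w,Z\rangle.$$
Finally, $\mathbb E_\lambda R^2=1-\mathcal O(1/\lambda)$, so $\mathrm{Cov}_\lambda(\Pi X)=h^2\Pi+\mathcal O(\gamma)$.

For fixed $\alpha$, regard $r(a)=\lambda^{-1}\Pi\,\mathbb E_\lambda X+h^2a$ as a function on the ball of radius $\rho$ in $\theta^\perp$. It vanishes at zero and has derivative $h^2\Pi-\mathrm{Cov}_\lambda(\Pi X)$. Hence it is $C\gamma$-Lipschitz, which proves the Euclidean bound.

For the other norm, take distinct $j,k\ne i$. Reflection in the hyperplane $(\theta_j-\theta_k)^\perp$ preserves $\mathcal S$ and $\theta$. If $a'$ is the projection of $a$ onto this hyperplane, then $r(a')$ lies in the hyperplane too. The Lipschitz bound between $a$ and $a'$ gives
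$$|\langle r(a),\theta_j-\theta_k\rangle|\le C\gamma|\langle a,\theta_j-\theta_k\rangle|\le2C\gamma\|a\|_*.$$
Now average over $k\ne i$. Since $\sum_{k\ne i}\theta_k=-\theta$ is orthogonal to $r(a)$, we obtain $\|r(a)\|_*\lesssim\gamma\|a\|_*$. ∎

**Proof of Lemma 4.** For $k=1,2$, let $\omega$ be the weight $e^{-k\lambda\langle w,Y\rangle}$ divided by its mean. Applying (5) at $k\lambda$ and $2k\lambda$ gives
$$\mathbb E\omega^2\lesssim\lambda,\qquad\mathbb E\,\omega^2\langle u,Y-m_k\rangle^2\lesssim\lambda\|u\|^2,\qquad\mathbb E\,\omega^2\langle w,Y-m_k\rangle^2\lesssim1/\lambda.$$

Take a block of $B\ge C\lambda$ samples and form their $\omega$-weighted mean. Its error is the average of $\omega(Y-m_k)$ divided by the average of $\omega$. By Chebyshev's inequality, the error in a fixed unit direction is $\mathcal O(\sqrt{\lambda/B})$ with probability $0.9$. In the direction $w$ it is $\mathcal O(1/\sqrt{\lambda B})$.

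Similarly, a fixed unit marginal of $m_0$, or a fixed bilinear form of $\Gamma$ at unit vectors, is estimated within $\mathcal O(B^{-1/2})$. For $\Gamma$ we use differences of pairs of samples and the boundedness of fourth moments. In each case, the median over $M$ blocks has the same accuracy with failure probability $e^{-cM}$.

Use $M=\lceil C(K+L')\rceil$ blocks for the linear and quadratic forms along a $1/4$-net of $\{u:u^\top\mathrm{Cov}(\mathcal S^0)u=1\}$. The net can be chosen with at most $9^K$ points. Use $M=\lceil CL'\rceil$ blocks for the $\mathcal O(K^2)$ forms involving the current normals.

Since $L'\ge\log(10K)$, all these medians are accurate with probability $1-e^{-3L'}$. Choose vectors $\hat m_k$ and a symmetric matrix $\hat\Gamma$ that match every median within its accuracy. Such a choice exists because the true moments qualify. Substituting the block sizes gives the stated bounds. The requirement $B\ge C\lambda$ holds because $\lambda\rho\le\gamma$. ∎

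**Proof of Lemma 5.** We repeatedly use $1/\lambda\le\gamma$, $\lambda\rho\le\gamma$ and $\eta\le1$.

*Scalars.* By (4), for $k=1,2$,
$$\langle w,m_k\rangle=-\alpha h+\alpha F(k\lambda\alpha)-k\lambda s+\mathcal O(\lambda\rho^2).\tag{8}$$
Consequently,
$$\hat q=s+\psi(\alpha)+\mathcal O(\rho^2+\gamma\rho\eta/\lambda),\qquad w^\top\hat\Gamma w=s+\alpha^2+\mathcal O(\rho^2+\gamma\sqrt\lambda\rho\eta).$$
By (7), $|\psi'|\lesssim\lambda^{-2}$ on $[\frac12,2]$, so $x^2-\psi(x)$ has derivative at least $1/2$ there. It follows that
$$|\hat\alpha-\alpha|\lesssim\rho^2+\gamma\sqrt\lambda\rho\eta,\qquad|\hat s-s|\lesssim\rho^2+\gamma\rho\eta/\lambda.$$
Combining these with (7) and (8) gives $|\hat b+\alpha h|\lesssim\gamma\rho$.

*Matrices.* Put $D=\hat\Sigma-\Sigma$ and $E=\hat\Gamma-\hat\Sigma-I$. Since $\Gamma=I+\Sigma$,
$$\|D\|\le4\kappa|\hat s-s|\lesssim\rho^2+\gamma\rho\eta/\lambda,\qquad\|E\|\lesssim\gamma\sqrt\lambda\rho\le\gamma\sqrt\rho.$$

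*The update.* By (4) and $m_0=0$,
$$g=\frac\beta\lambda\theta-h^2a+r+\xi,\qquad\xi=\frac{\hat m_1-m_1-\hat m_0}{\lambda}+Dw.$$
Lemma 4 and the identity $\theta_j=(w_j-a_j)/\alpha_j$ give
$$\|\xi\|\lesssim\gamma\rho,\qquad\|\xi\|_*\lesssim\rho\eta+\rho^2,\qquad\|E\theta\|_*\lesssim\sqrt\lambda(\rho\eta+\rho^2).$$
Thus $g=(\beta/\lambda)\theta+\mathcal O(\rho)$ and $\|g\|\lesssim1/\lambda$. The vector $\xi'=((I+E)^{-1}-I)g$ therefore satisfies $\|\xi'\|\lesssim\gamma\rho$ and
$$\|\xi'\|_*\lesssim\frac{\|E\theta\|_*}{\lambda}+\rho\|E\|+\frac{\|E\|^2}{\lambda}\lesssim\rho\eta+\rho^{3/2}.$$

The error $a$ cancels in the update:
$$\hat\alpha w^+=\Big(\alpha+\frac{\beta}{h^2\lambda}\Big)\theta+h^{-2}(r+\xi+\xi').$$
Projection onto $\theta^\perp$ increases $\|\cdot\|_*$ by a factor of at most two. Hence $\alpha^+=1+\mathcal O(\gamma)$, $\|a^+\|\lesssim\gamma\rho$ and $\|a^+\|_*\lesssim\gamma\|a\|_*+\rho\eta+\rho^{3/2}$. Taking $\gamma$ small proves the lemma. ∎

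## Appendix B. Proofs for Non-asymptotic Impossibility Results

### B.1 Moving One Facet

Identify $\mathbb R^K$ isometrically with $\mathcal H=\{x\in\mathbb R^N:\sum_jx_j=N\}$. For an $N\times N$ matrix $A$ with rows $A_i$, define
$$\ell_i(x)=x_i+\langle A_i,x\rangle,\qquad\mathcal S_A=\{x\in\mathcal H:\ell_i(x)\ge0\text{ for all }i\}.$$
Call $A$ *admissible* if $\|A\|\le c_0/N$, where $c_0$ is a small absolute constant.

The vertices $v_l$ of $\mathcal S_A$ are the columns of $(I+A)^{-1}$, rescaled to have sum $N$. The column sums of $(I+A)^{-1}$ are $1+\mathcal O(\sqrt N\|A\|)$. For admissible $A$ we therefore have $\mathcal S_A=(I+E)\mathcal S_0$ with $\|E\|\le0.01/\sqrt N$, and
$$\|v_l-Ne_l\|\le0.01N,\qquad\|v_l\|_1\le2N,\qquad\ell_l(v_l)\in[0.9N,1.1N].\tag{9}$$
Since $\mathrm{Cov}(\mathcal S_0)=\frac N{N+1}I$ on $\mathcal H$, the pair $(\mathcal S_A,\sigma)$ lies in $\mathbb G(\nu)$ for every $\sigma\le\nu/2$.

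Suppose $A$ and $A'$ are admissible and differ only in row $i$, by $d=A_i'-A_i\perp\mathbf 1$. The two simplices share the cone at $v_i$. Write a point of this cone as
$$x=v_i+e^{-U/K}(z-v_i),$$
with $z$ on facet $i$ of $\mathcal S_A$. We call $U$ its *depth*. Lebesgue measure divided by $\mathrm{Vol}(\mathcal S_A)$ becomes $\pi(dz)\,e^{-U}dU$, where $\pi$ is uniform on the facet.

The depth relative to $\mathcal S_{A'}$ is $U-\Delta$, where
$$\Delta(z)=K\log\big(1-\langle d,z\rangle/\ell_i'(v_i)\big).$$
Thus $\mathcal S_A=\{U\ge0\}$ and $\mathcal S_{A'}=\{U\ge\Delta\}$. The ratio $\mathrm{Vol}(\mathcal S_{A'})/\mathrm{Vol}(\mathcal S_A)$ is $Z_\Delta=\mathbb E_\pi e^{-\Delta}$.

Under $\pi$, the point $z$ has mean $\frac NK(I+E)(\mathbf 1-e_i)$ and covariance at most $CI$. Because $d\perp\mathbf 1$ and $\|E\mathbf 1\|\le1$, we get $\mathbb E_\pi\langle d,z\rangle^2\lesssim\|d\|^2$. Also $\|d\|\le2c_0/N$ and $|\Delta|\lesssim|\langle d,z\rangle|$. With Borell's lemma, this yields
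$$|\Delta|\le1,\qquad\mathbb E_\pi|\Delta|^k\lesssim\|d\|^k\ \ (1\le k\le4),\qquad|\log Z_\Delta|\lesssim\|d\|.\tag{10}$$

**Lemma 13.** (a) For $0<\rho\le1$ there is a law $Q$, depending only on $A$, $i$ and $\rho$, such that $\mathrm{KL}(\mathbb P_{\mathcal S_{A'}}\|Q)\lesssim\rho$ whenever $\|d\|\le\rho$.

(b) If $\|d\|\le\sigma\le1$, then $\mathrm{KL}(\mathbb P_{\mathcal S_A}*G_\sigma\,\|\,\mathbb P_{\mathcal S_{A'}}*G_\sigma)\lesssim\|d\|^2/\sigma$.

*Proof.* (a) Relative to $\pi(dz)\,dU$, give $Q$ the density $e^{-U}/(1+\rho)$ for $U\ge0$ and $e^{U/\rho}/(1+\rho)$ for $U<0$. The divergence equals
$$\log\frac{1+\rho}{Z_\Delta}+\Big(1+\frac1\rho\Big)\mathbb E_{\mathcal S_{A'}}\max(-U,0).$$
The last expectation is $\mathcal O(\mathbb E_\pi\Delta^2)$, so (10) gives the claim.

(b) Put $b=\sigma+2|\Delta|$. Move $X\sim\mathbb P_{\mathcal S_A}$ along its ray to the point $\tilde X$ of depth $U+\Delta e^{-U/b}$. The derivative of this map in $U$ is $1-y$, where $y=(\Delta/b)e^{-U/b}\in[-\frac12,\frac12]$. So it is a bijection from $\mathcal S_A$ onto $\mathcal S_{A'}$.

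Using $-\log(1-y)\le y+y^2$ and $\mathbb E[e^{-kU/b}\mid z]=b/(b+k)$, we obtain
$$\mathrm{KL}(\tilde X\,\|\,\mathbb P_{\mathcal S_{A'}})=\mathbb E\big[\Delta e^{-U/b}-\log(1-y)\big]+\log Z_\Delta\le\mathbb E_\pi\Big[\Delta+\frac{\Delta^2}{2b}\Big]+\mathbb E_\pi\big[e^{-\Delta}-1\big]\lesssim\frac{\|d\|^2}{\sigma}.$$
Since $\|z-v_i\|\lesssim K$, we also have $\|\tilde X-X\|\lesssim|\Delta|e^{-U/b}$. Hence $\mathbb E\|\tilde X-X\|^2\lesssim\mathbb E_\pi[\Delta^2b]\lesssim\sigma\|d\|^2$.

Let $X'\sim\mathbb P_{\mathcal S_{A'}}$, and let $Z\sim G_\sigma$ be independent. By the chain rule, the divergence of $(\tilde X,X+Z)$ from $(X',X'+Z)$ is
$$\mathrm{KL}(\tilde X\,\|\,\mathbb P_{\mathcal S_{A'}})+\frac{\mathbb E\|\tilde X-X\|^2}{2\sigma^2}.$$
Discarding the first coordinate proves (b). ∎

### B.2 Proof of Theorem 9

*The prior.* Let $\tau=C_1\varepsilon/N^2$, with $C_1$ chosen below, and $M=\lfloor K/2\rfloor$. For each $i$, fix $M$ disjoint pairs of indices different from $i$. Let $D_i(x)\in\mathbb R^M$ list the differences of the paired coordinates of $x$. Draw independent uniform vectors $\omega_i\in\{\pm1\}^M$, and define $A$ by
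$$\langle A_i,x\rangle=\tau\langle\omega_i,D_i(x)\rangle.$$
Take $\sigma=\nu/2$. The Frobenius norm of $A$ is at most $N\tau$. For small $\varepsilon_0$ we have $N^2\tau\le1/4$, and $A$ is admissible even if one row is replaced by zero.

By (9), all coordinates are at least $-2N\tau$ on $\mathcal S_A$. Hence $\mathrm{Vol}(\mathcal S_A)\le(1+2N\tau)^K\mathrm{Vol}(\mathcal S_0)\le2\mathrm{Vol}(\mathcal S_0)$. We normalize volume so that $\mathrm{Vol}(\mathcal S_0)=1$.

*Layers.* The sets
$$\Lambda_i=\{x\in\mathcal H:\ |x_i|\le N\tau,\ \ x_k\ge1/N\text{ for }k\ne i\}$$
are disjoint. On $\Lambda_i$ we have $|\langle A_k,x\rangle|\le2N\tau<1/N$, so membership in $\mathcal S_A$ is decided by $\ell_i$ alone.

The slice $x_i=y$ of $\Lambda_i$ is a regular simplex on which the numbers $x_k-1/N$, $k\ne i$, have a fixed sum in $[N-2,N]$. The volume of $\Lambda_i$ per unit of $y$ is therefore at least $c$. For $x$ uniform on a slice, the law of $D=D_i(x)$ is invariant under sign changes of its entries, and $\|D\|_1\le N$. Each entry is log-concave with variance of order one, so its mean absolute value is at least $c$.

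*One set cannot serve many simplices.* Let $\mathcal E_i$ be the event that the output $\mathcal R$ has the required containment and
$$\mathrm{Vol}\big((\mathcal R\triangle\mathcal S_A)\cap\Lambda_i\big)<c_2N\tau.$$
Fix $\mathcal R$ and all rows except row $i$. Let $W$ be the set of $\omega_i$ for which $\mathcal E_i$ holds. We claim that $|W|\le2^Me^{-M/8}$, for a suitable absolute constant $c_2$.

Suppose not. Since $\sum_{k\le M/4}\binom Mk\le2^Me^{-M/8}$, Sauer's lemma (Sauer, 1972) shows that $W$ realizes every sign pattern on some set $I_0$ of more than $M/4$ coordinates. For each pattern choose one member of $W$ realizing it, and use the member that matches the signs of $D$ on $I_0$. The remaining coordinates contribute mean zero by symmetry. So on every slice,
$$\mathbb E\max_{\omega\in W}\langle\omega,D\rangle\ge4c_1N$$
for an absolute constant $c_1\le1/4$.

The maximum is at most $N$, so it is at least $2c_1N$ with probability at least $2c_1$. By symmetry, the minimum is at most $-2c_1N$ with the same probability. For a fixed $\omega^0\in W$, Chebyshev's inequality gives $\mathbb P(|\langle\omega^0,D\rangle|>c_1N)\le C/K\le c_1$.

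In the inner case, consider the slices with $c_1N\tau<x_i<2c_1N\tau$. At least a fraction $c_1$ of each lies inside the simplex of $\omega^0$ but outside the simplex of some $\omega\in W$. These points are outside $\mathcal R$.

In the outer case, consider the slices with $-2c_1N\tau<x_i<-c_1N\tau$. At least a fraction $c_1$ of each lies outside the simplex of $\omega^0$ but inside that of some $\omega\in W$. These points are in $\mathcal R$.

For small $c_2$, either case contradicts $\omega^0\in W$. This proves the claim.

*Information.* Condition on the other rows, and let $\rho=\tau\sqrt K\ge\|A_i\|$. Compare $A$ with the matrix whose row $i$ is zero, using Lemma 13(a) and data processing if $\rho>\sigma$, and Lemma 13(b) otherwise. The law of one observation is then within divergence $C\rho^2/(\rho+\sigma)$ of a reference law that does not depend on $\omega_i$.

If the data came from the reference law, the claim would bound the probability of $\mathcal E_i$ by $e^{-M/8}$. Fano's inequality therefore gives
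$$\mathbb P(\mathcal E_i)\le\frac{Cn\rho^2/(\rho+\sigma)+\log2}{M/8}\lesssim\frac n{n_*}+\frac1K.$$

Finally, take $C_1=4/c_2$. A successful output has $\mathrm{Vol}(\mathcal R\triangle\mathcal S_A)\le2\varepsilon$. Since the layers are disjoint, it satisfies $\mathcal E_i$ for at least half of the indices $i$. The average success probability is thus at most $2\max_i\mathbb P(\mathcal E_i)$. ∎

### B.3 Proof of Theorem 11

By Theorem 9 we may assume $n\ge K$. Put $t=6000\,\varepsilon/(NK)$. We show that $n\gtrsim\sqrt{KL}/t$ using $\sigma=0$, and that $n\gtrsim\sigma L/t^2$ using $\sigma=\nu/2$. For the second bound we may assume $t\le\sigma$, because otherwise it follows from the first and $L\le2\sqrt K$.

Draw $A$ with independent $\mathcal N(0,t^2)$ entries, conditioned on admissibility. Let $\varphi$ be its density. Since $\mathbb E\|A\|_F^2=N^2t^2$ before conditioning, the event $\|A\|\le c_0/(2N)$ has probability at least $0.99$ when $\varepsilon_0$ is small.

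**Step 1: disjoint ways to fail.** Label the vertices $\hat v_l$ of the output $\hat{\mathcal S}$ so as to minimize $\max_l\|\hat v_l-Ne_l\|$, breaking ties by a fixed rule. This labeling does not use $A$.

In the inner case, let column $l$ of the matrix $B$ hold the barycentric coordinates of $\hat v_l$ relative to $\mathcal S_A$. In the outer case, let it hold those of $v_l$ relative to $\hat{\mathcal S}$. Containment holds exactly when all entries of $B$ are nonnegative.

On success, $B$ is column-stochastic and $|\det B|\ge1-\varepsilon$. Let $1-\epsilon_l$ be the largest entry of column $l$. Hadamard's inequality gives $(1-\varepsilon)^2\le\prod_l(1-\epsilon_l)$, so $\sum_l\epsilon_l\le3\varepsilon$. These largest entries lie in distinct rows. Otherwise some row would have sum at most $3\varepsilon$, and expansion along it would give $|\det B|\le3\varepsilon$.

Thus $B$ is within $\mathcal O(\varepsilon)$ of a permutation matrix. By (9), our labeling makes this permutation the identity. On success, therefore,
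$$\sum_{k\ne l}B_{kl}\le3\varepsilon,\qquad\|\hat v_l-Ne_l\|\le0.1N.\tag{11}$$

Let $\mathcal B_i$ be the event that the smallest entry of $B$ is negative and is attained only in row $i$. These are disjoint failure events, so
$$\sum_i\mathbb P(\mathcal B_i)\le\delta.\tag{12}$$

**Step 2: rotating a facet.** Draw a uniform ordered pair $(i,j)$ of distinct indices. When $\sigma=0$, put
$$b=\frac{K}{400n},\qquad q(u)=\min\{1,\max(u,0)/b\}^3,$$
and independently *mark* each sample with probability $1-q(U)$, where $U$ is its depth for facet $i$. When $\sigma>0$, mark nothing. The learner does not see the marks. Their number $m$ satisfies $\mathbb Em\le K/400$.

Let $\Pi$ be the orthogonal projection in $\mathbb R^N$ onto the complement of the span of $\mathbf 1$, $v_i$ and the marked samples. Set $d=-t\Pi e_j$ in the inner case and $d=t\Pi e_j$ in the outer case.

Let $\Phi$ add $d$ to row $i$ of $A$, leaving the data, the marks and the learner's randomness unchanged. The vertex $v_i$ is determined by the other rows. So once those rows, the data and the marks are fixed, $\Phi$ is a translation of $A_i$. It is therefore injective and preserves Lebesgue measure.

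Consider the following events.

1. The learner succeeds and $B_{ij}\le t/20$. By (11) and Markov's inequality, this fails with probability at most $0.11$.
2. $\|A\|\le c_0/(2N)$, so that the new matrix $A'$ is admissible. This fails with probability at most $0.01$.
3. $m\le K$ and $\Pi_{jj}\ge1/2$. Since $\sum_l(1-\Pi_{ll})\le m+2$, this fails with probability at most $0.02$.
4. $|\langle A_i,\Pi e_j\rangle|\le20t$. We have $\sum_l\langle A_i,\Pi e_l\rangle^2\le\|A_i\|^2$ and $\mathbb E\|A_i\|^2\le2Nt^2$, so this fails with probability at most $0.01$.

All four hold with probability at least $0.85$. In that case $\varphi(A')/\varphi(A)\ge e^{-21}$, and we claim that $\Phi$ maps the configuration into $\mathcal B_i$.

In the inner case, (9) and (11) give
$$\ell_i'(\hat v_j)=B_{ij}\ell_i(v_i)-t\langle\Pi e_j,\hat v_j\rangle\le1.1Nt/20-0.4Nt<0.$$
The other constraints are unchanged, so negative entries occur only in row $i$.

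In the outer case, $v_i$ is unchanged and the other vertices become $v_l+g_l(v_l-v_i)$, where
$$g_l=\big(1-\langle d,v_l\rangle/\ell_i(v_i)\big)^{-1}-1.$$
By (9), $|g_l|\le2t$ and $g_j\ge0.4t$. The new entries are $B'_{kl}=(1+g_l)B_{kl}-g_lB_{ki}$. Hence $B'_{ij}\le t/10-0.36t<-t/4$, whereas $B'_{kl}\ge-6\varepsilon t>-t/4$ for $k\ne i$. This proves the claim.

Let $f$ be the joint density of $A$, the data and the marks, given $(i,j)$. It remains to compare $f\circ\Phi$ with $f$.

**Step 3: the cost without noise.** Let $J=nt^2/b=400n^2t^2/K$. Assume $J\le c_3L$ for a small constant $c_3$, since otherwise the desired bound already holds.

Condition on $(i,j)$, on a matrix $A$ satisfying event 2, on the marks, and on the marked samples. Then $d$ is fixed. The unmarked samples are independent with density $p$ below, and we write $p'$ for the corresponding density under $A'$:
$$p=\frac{q(U)e^{-U}}{\bar q},\qquad p'=\frac{q(U-\Delta)e^{-U}}{\bar q\,Z_\Delta},\qquad\bar q=\int_0^\infty q(u)e^{-u}du\ge\tfrac12.$$
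Both are probability densities relative to $\pi(dz)\,dU$.

Since $d$ is orthogonal to $v_i$ and to every marked sample, the marked samples keep their depths. Therefore
$$\frac{f\circ\Phi}{f}=\frac{\varphi(A')}{\varphi(A)}\;Z_\Delta^{-m}\prod_{\text{unmarked}}\frac{p'}{p}.\tag{13}$$
By (10), $Z_\Delta^{-m}\ge e^{-CtK}\ge c$ when $m\le K$.

Let $\mathcal G=\{U\ge2|\Delta|\}$. Since $q(u)\le(u/b)^3$ for $u\ge0$, (10) gives
$$p(\mathcal G^c)+p'(\mathcal G^c)\lesssim t^4/b^3.$$
On $\mathcal G$, the ratio $p'/p$ is bounded above and below by constants, and $|p'/p-1|\lesssim t+|\Delta|U^{-1}\mathbf 1\{U\le2b\}$. Hence
$$\int_{\mathcal G}\frac{(p-p')^2}{p'}\lesssim t^2+t^2\int_0^{2b}\frac{u}{b^3}\,du\lesssim\frac{t^2}{b}.$$
Expanding the square gives
$$\int_{\mathcal G}\frac{p^2}{p'}=\int_{\mathcal G}\frac{(p-p')^2}{p'}+2p(\mathcal G)-p'(\mathcal G)\le1+C\Big(\frac{t^2}b+\frac{t^4}{b^3}\Big).$$

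Because $L\le2\sqrt K$, we have $nt^4/b^3=400J^2/K\le1600c_3^2$. For small $c_3$, all unmarked samples thus lie in $\mathcal G$ with probability at least $0.99$, and
$$\mathbb E\prod_{\text{unmarked}}\frac p{p'}\mathbf 1_{\mathcal G}\le e^{CJ+1}.$$
By Markov's inequality, the product in (13) is at least $e^{-C(1+J)}$ with conditional probability at least $0.98$.

**Step 4: the cost with noise.** Now let $J=nt^2/\sigma$. There are no marks, so $d$ is determined by $A$ and $(i,j)$. On event 2, Lemma 13(b) bounds the divergence between the data laws under $A$ and $A'$ by $CJ$.

The positive part of a log-likelihood ratio has expectation at most the divergence plus one. By Markov's inequality, the likelihood under $A'$ is at least $e^{-C(1+J)}$ times the likelihood under $A$, with conditional probability at least $0.98$.

**Step 5: conclusion.** In either case we have events $\mathcal E_{ij}$, of probability at least $0.8$ on average over $(i,j)$, such that $\Phi(\mathcal E_{ij})\subseteq\mathcal B_i$ and $f\circ\Phi\ge e^{-C(1+J)}f$ on $\mathcal E_{ij}$. Since $\Phi$ is injective and measure-preserving,
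$$\mathbb P(\mathcal B_i)\ge e^{-C(1+J)}\,\mathbb P(\mathcal E_{ij}).$$
Averaging over $(i,j)$ and using (12) gives $\delta/N\ge0.8\,e^{-C(1+J)}$. For $K\ge K_0$, this forces $J\ge cL$.

With the two definitions of $J$, we obtain $n\gtrsim\sqrt{KL}/t$ and $n\gtrsim\sigma L/t^2$. Substituting $t\asymp\varepsilon/K^2$ and $\sigma=\nu/2$ proves the theorem. ∎
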